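\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{array,booktabs}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Ind}{\mathcal I}
\newcommand{\Supp}{\mathscr S}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewenvironment{abstract}
  {\par\smallskip\small\noindent\textbf{Abstract. }\ignorespaces}
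  {\par\medskip}

\title{Universality of support profiles of Pareto spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The support profile of a real matrix $A$ of order $n$ records, for each
index set $J$, the number $p_J(A)$ of Pareto eigenvalues that have a
Pareto eigenvector with support $J$. In order three, the profiles at
full capacity form a short known list. We study profiles in arbitrary
order and find a sharp change between supports of size two and of size
three. Lower bounds on the numbers $p_J$ with $|J|\leq2$ can be met
exactly when an ordering condition holds, and this can be tested in
polynomial time. The largest possible sum of $p_J$ over all pairs is
$\lfloor n(2n-1)/3\rfloor$. For $|J|\leq3$, the same feasibility problem
is complete for the existential theory of the reals. Moreover, for every
finite connected simplicial complex $X$, there is a weighted count of
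supports of size at most three whose regular full-capacity set has all
its components homotopy equivalent to $X$. We then prescribe the profile
on all supports. Every finite complex is a homotopy retract of the open
set of matrices that have a suitable profile and only regular
productions. For each $\delta>0$ and all orders outside a set of density
zero, this profile can be chosen with total at least $1-\delta$ times
the regular Pareto capacity.
\end{abstract}

\section{Introduction}

Consider a matrix $A=(a_{ij})\in\R^{n\times n}$. Its \emph{Pareto
eigenvalues} are the real numbers $\lambda$ for which the system
\begin{equation}\label{eq:eicp}
    x\geq0,\qquad Ax-\lambda x\geq0,\qquad
    \langle x,Ax-\lambda x\rangle=0
\end{equation}
has a solution $x\neq0$. The support of $x$ is then said to
\emph{produce} $\lambda$. We write $p_J(A)$ for the number of values
produced by $J$, and call the vector $(p_J(A))_J$ the \emph{support
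profile} of $A$. The largest possible number of distinct Pareto
eigenvalues in order $n$ is the Pareto capacity $c_n$.

The description of Pareto eigenvalues through their supports goes back
to Seeger~\cite{Seeger1999}. Counts by support appear as spectral
histograms in the work of Pinto da Costa and Seeger~\cite{PdCS}, and as
Pareto profiles in the thesis of Kielstra~\cite{Kielstra}. Baillon and
Seeger defined regular Pareto eigenvalues and the regular capacity
$c_n^{\reg}$ in \cite{BS2020}, and obtained $c_3=9$ in \cite{BS2021}.

Adly~\cite{Adly3} proved that a matrix of order three with nine Pareto
eigenvalues has one of three profiles, up to a permutation of the
indices. He then used this list to prove that $c_4=23$ \cite{Adly4}. An
important step in \cite{Adly3} is that the pairs producing two values
form a triangle-free graph. It follows that
\begin{equation}\label{eq:mantel}
    P_2(A):=\sum_{|J|=2}p_J(A)\leq
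    \binom n2+\left\lfloor\frac{n^2}4\right\rfloor .
\end{equation}
The paper \cite{Adly3} ends by asking for the connected components of
the profile classes, and for the profiles that occur at full capacity in
higher order.

Both papers proceed by showing that certain supports cannot produce many
values at the same time. This leads to two questions in arbitrary order.
Given integers $q_J$, is there a matrix with $p_J(A)\geq q_J$ for all
$J$? And what can the set of matrices with given support counts look
like?

We answer the first question completely for supports of size at most
two. The only obstruction comes from the order of the diagonal entries,
and it can be detected in polynomial time (Theorem~\ref{thm:pairs}). We
also replace \eqref{eq:mantel} by the exact value
$$
    \max_{A\in\R^{n\times n}}P_2(A)
    =\left\lfloor\frac{n(2n-1)}3\right\rfloor .
$$

Our main results show that supports of size three are already universal.
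For them, the first question is $\exists\R$-complete, that is,
polynomially equivalent to deciding the solvability of real polynomial
systems (Corollary~\ref{cor:complexity}). The set of matrices that
regularly maximize a weighted count $\sum_{|J|\leq3}w_Jp_J(A)$ can have
components of any prescribed finite connected homotopy type
(Corollary~\ref{cor:homotopy}).

This behavior persists when the whole profile is fixed, and it occurs
close to the regular capacity. Let $\mathcal C(p)$ be the open set of
matrices that have profile $p$ and only regular productions. Given a
finite simplicial complex $X$ and $\delta>0$, we prove that for all but
$O(\log N)$ orders $n\leq N$ there is a profile $p$ such that
$$
    \sum_Jp_J\geq(1-\delta)\,c_n^{\reg}
    \qquad\text{and}\qquad
    X\text{ is a homotopy retract of }\mathcal C(p)
$$
(Theorem~\ref{thm:near}). Thus a single class near the regular capacity
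can have arbitrarily many components and arbitrary torsion in its
homology. We do not determine the classes at exactly full unweighted
capacity, nor the components in order three.

The proofs reduce to the universality theorem of Mn\"ev~\cite{Mnev} for
planar point configurations; see also Shor~\cite{Shor}. Results in the
same spirit concern sets of Nash equilibria \cite{Datta} and signs of
principal minors \cite{BSZ}. The difficulty here is that the data are
only counts. No entry, sign, or eigenvalue of the matrix is prescribed,
and a support that fails to produce does not tell us which inequality
has failed. We therefore obtain all the constraints from supports that
do produce. The main device is a triple that produces two values only
when a given slack is negative. It was suggested by the transition in
\cite[Proposition~7.6]{Adly3}, where a value passes from a pair to a
triple.

Section~\ref{sec:definitions} fixes the terminology.
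Section~\ref{sec:pairs} treats singletons and pairs.
Section~\ref{sec:signs} shows how counts impose signs on the entries.
Universality for supports of size three is proved in
Section~\ref{sec:universality}, and complete profiles are considered in
Section~\ref{sec:complete}.

\section{Supports, demands, and regularity}
\label{sec:definitions}

Let $\Supp_n$ be the family of nonempty subsets of
$\Ind_n:=\{1,\ldots,n\}$. We write $A_{I,J}$ for the submatrix with rows
in $I$ and columns in $J$, and put $A_J:=A_{J,J}$ and $d_i:=a_{ii}$.
Inequalities between vectors are componentwise, and $\one$ is a vector
of ones. By \eqref{eq:eicp}, the support $J$ produces $\lambda$ exactly
when some $u\in\R^J$ satisfies
\begin{equation}\label{eq:criterion}
    A_Ju=\lambda u,\qquad u>0,\qquad A_{J^{\mathrm c},J}u\geq0.
\end{equation}
The components of $A_{J^{\mathrm c},J}u$ are the \emph{slacks}. The
production is \emph{regular} if $\lambda$ is an algebraically simple
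eigenvalue of $A_J$ and all slacks are positive. Let $p_J^{\reg}(A)$ be
the number of values regularly produced by $J$. The regular capacity
$c_n^{\reg}$ is the largest number of distinct regularly produced values
of a matrix of order $n$.

We often use the Perron--Frobenius theorem in the following form. A
matrix of order at least two with positive off-diagonal entries has a
unique positive eigenvector with sum $1$, its \emph{Perron vector}. The
corresponding eigenvalue, its \emph{Perron root}, is simple and exceeds
every diagonal entry.

\begin{definition}
A \emph{demand} is a vector $q=(q_J)_{J\in\Supp_n}$ of integers with
$0\leq q_J\leq|J|$. A support is \emph{demanded} if $q_J>0$. The
\emph{width} of $q$ is the largest size of a demanded support. A matrix
$A$ \emph{meets} $q$ if $p_J(A)\geq q_J$ for all $J$. For a demand $q$
and a profile $p$, we set
\begin{align*}
    \mathcal U(q)&:=\{A: p_J^{\reg}(A)\geq q_J\text{ for all }J\},\\
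    \mathcal C(p)&:=\{A: p_J^{\reg}(A)=p_J(A)=p_J\text{ for all }J\}.
\end{align*}
We call $\mathcal C(p)$ the \emph{class} of $p$, and put
$|p|:=\sum_Jp_J$. For a vector $w$ of nonnegative integer weights, the
\emph{weighted capacity} and the \emph{regular full-capacity set} are
$$
    c(w):=\max_A\sum_Jw_Jp_J(A),\qquad
    \mathcal R(w):=\Bigl\{A:\sum_Jw_Jp_J^{\reg}(A)=c(w)\Bigr\}.
$$
\end{definition}

For $n=3$ and unit weights, $\mathcal R(w)$ is the set $\mathcal R$ of
\cite{Adly3}, except that we allow values on different supports to
coincide. The same convention applies to $\mathcal U(q)$ and
$\mathcal C(p)$.

A \emph{Pareto eigenpair} is a solution $(\lambda,x)$ of \eqref{eq:eicp}
with $\one^\top x=1$. We recall its behavior under perturbation; compare
\cite[Proposition~3]{BS2020}.

\begin{lemma}\label{lem:stability}
As $A'\to A$, every Pareto eigenpair of $A'$ is close to a Pareto
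eigenpair of $A$. Near a regular Pareto eigenpair of $A$, the matrix
$A'$ has exactly one Pareto eigenpair, which is regular and has the same
support. In particular, $\mathcal U(q)$ and $\mathcal C(p)$ are open.
\end{lemma}

\begin{proof}
The first assertion follows from compactness, since \eqref{eq:eicp} is a
closed condition. Near a regular eigenpair, positive coordinates and
positive slacks remain positive, so the support is fixed. On this
support, the implicit function theorem applies to the simple eigenvalue.
\end{proof}

For an open dense set of matrices, all real eigenvalues of principal
submatrices are simple, and distinct principal submatrices have no
common real eigenvalue \cite[Proposition~2.6]{Adly4}. For these
\emph{principally simple} matrices, all productions are regular and give
distinct values. Hence a generic matrix of $\mathcal C(p)$ has exactly
$|p|$ Pareto eigenvalues, and
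\begin{equation}\label{eq:creg}
    c_n^{\reg}=\max\{|p|:\varnothing\neq\mathcal C(p)\subseteq\R^{n\times n}\}.
\end{equation}

We shall compare homotopy types by forgetting variables.

\begin{lemma}\label{lem:fibres}
Let $U\subseteq\R^a\times\R^b$ be open, and let $\pi:U\to\R^a$ be the
projection. If every nonempty fibre is contractible, then
$\pi:U\to\pi(U)$ is a homotopy equivalence.
\end{lemma}

\begin{proof}
Since $U$ is open, homotopies of discs can be lifted for a short time.
Thus $\pi$ is a Serre microfibration. A Serre microfibration with
contractible fibres is a Serre fibration \cite[Lemma~2.2]{Weiss}. The
long exact homotopy sequence and Whitehead's theorem give the result.
\end{proof}

In this situation, we say that the last $b$ variables can be
\emph{eliminated}. The conclusion is unaffected by further open
conditions on the first $a$ variables, so eliminations can be performed
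in succession. Our fibres will be convex or monotone. A subset of a
product of intervals is \emph{monotone} if it is stable under moving
each coordinate in a prescribed direction. A nonempty monotone set is
contractible. Indeed, we may assume that all directions are increasing,
fix a point $x^0$ of the set, and move each $x$ linearly to
$\max(x,x^0)$ and then to $x^0$.

Fix a demand $q$. A pair of indices is \emph{covered} if it lies in a
demanded support. An off-diagonal entry $a_{ij}$ is \emph{free} if
$\{i,j\}$ is not covered. The other entries form the \emph{partial
matrix} of $A$. A row $k\notin J$ is \emph{visible} from $J$ if
$\{k,j\}$ is covered for every $j\in J$. A partial matrix is
\emph{admissible} if, for each demanded $J$, the matrix $A_J$ has at
least $q_J$ simple eigenvalues with positive eigenvectors whose slacks
in the visible rows are positive.

\begin{lemma}\label{lem:free}
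The free entries can be eliminated from $\mathcal U(q)$, and what
remains is the set of admissible partial matrices.
\end{lemma}

\begin{proof}
If $J$ is demanded, then $A_J$ contains no free entry, and its slacks
are nondecreasing in the free entries. The fibres are therefore
monotone. A slack in a visible row involves no free entry. Every other
slack is positive when all free entries are large.
\end{proof}

\section{Supports of size at most two}
\label{sec:pairs}

Following \cite{Adly3}, we call a pair \emph{rich} if it produces two
values. The signs in the next lemma are those of
\cite[Lemma~3.2]{Adly3}. We add coordinates for later use.

\begin{lemma}\label{lem:rich}
Let $\Delta:=d_j-d_i\geq0$. The matrix $A_{\{i,j\}}$ has two distinct
eigenvalues with positive eigenvectors if and only if $\Delta>0$ and
\begin{equation}\label{eq:rich}
    a_{ji}=-\beta,\qquad a_{ij}=\frac{\theta(\Delta-\theta)}\beta,
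    \qquad\text{with }\beta>0,\quad\frac\Delta2<\theta<\Delta .
\end{equation}
The two eigenvectors then have ratios $x_j/x_i$ equal to $\beta/\theta$
and $\beta/(\Delta-\theta)$.
\end{lemma}

\begin{proof}
The vector $(1,t)^\top$ is an eigenvector exactly when
$a_{ij}t^2-\Delta t-a_{ji}=0$, and its eigenvalue is $d_i+a_{ij}t$. Two
positive roots with distinct eigenvalues exist exactly when $\Delta>0$,
$a_{ij}>0>a_{ji}$, and $4a_{ij}|a_{ji}|<\Delta^2$. This is
\eqref{eq:rich}, and substitution gives the roots.
\end{proof}

We write $i\prec j$ in the situation of Lemma~\ref{lem:rich}. Since
$i\prec k$ implies $a_{ki}<0$, we have the following obstruction:
\begin{equation}\label{eq:obstruction}
    i\prec k\text{ for all }i\in J\quad\Longrightarrow\quad p_J(A)=0.
\end{equation}
In particular, rich pairs form no triangle \cite[Theorem~3.3]{Adly3}.
For singletons and pairs, there is no other obstruction.

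\begin{theorem}\label{thm:pairs}
Let $q$ be a demand of width at most two, and let $G$ be the graph of
the pairs with demand $2$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some matrix meets $q$.
\item[(ii)] The indices can be ordered so that, for each $k$, the set of
$G$-neighbors of $k$ that precede $k$ contains no demanded support.
\item[(iii)] The set $\mathcal U(q)$ contains an integer matrix with
entries in $[-1,3n]$.
\end{enumerate}
They can be tested in polynomial time.
\end{theorem}

\begin{proof}
If $A$ meets $q$, order the indices by their diagonal entries. Then
\eqref{eq:obstruction} gives (ii). Clearly (iii) implies (i).

Assume that (ii) holds for the natural order. Then $G$ has no triangle.
Put $d_i=3i$. For each edge $\{i,j\}$ with $i<j$, put $a_{ij}=1$ and
$a_{ji}=-1$. Let all other entries equal $3n$.

By (ii), the column of a demanded singleton is positive. An edge
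$\{i,j\}$ with $i<j$ has two positive eigenvectors $(1,t)^\top$, where
$t+1/t=3(j-i)$. Thus $1/(3n)<t<3n$. Every outside row has an entry $3n$
in column $i$ or in column $j$, so its slack is positive.

Now let $\{i,j\}$, with $i<j$, have demand $1$. Its Perron vector is
proportional to $(1,t)^\top$, where $t-1/t=(j-i)/n$. Thus $1<t<2$.
Consider an outside row $k$. If $a_{kj}\geq1$, then
$a_{ki}+a_{kj}t\geq t-1>0$. If $a_{kj}=-1$, then $k>j$, and (ii) gives
$a_{ki}=3n$. The slack is again positive. This proves (iii).

To test (ii), build the order from its last element. Among the remaining
indices, choose one whose remaining neighbors contain no demanded
support. If an order as in (ii) exists, its last remaining index is
always a possible choice. Hence the procedure succeeds exactly when (ii)
holds.
\end{proof}

We can now determine the largest contribution of the pairs. For $n=3$
and $n=4$, the values $5$ and $9$ agree with the bounds in
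\cite[Corollary~3.4]{Adly3} and \cite[Lemma~4.5]{Adly4}.

\begin{theorem}\label{thm:pair-capacity}
For every $n\geq1$, the maximum of $P_2(A)$ over $\R^{n\times n}$ is
$f(n):=\lfloor n(2n-1)/3\rfloor$. It is attained with regular
productions.
\end{theorem}

\begin{proof}
We have $f(1)=0$ and $f(n)-f(n-1)=\lfloor(4n-2)/3\rfloor$. Deleting an
index only removes slack conditions from the other pairs. By induction,
the upper bound follows if some index $i$ satisfies
$$
    e(i):=\sum_{j\neq i}p_{\{i,j\}}(A)\leq\frac{4n-2}3 .
$$
Let $d_k$ be a largest diagonal entry, and let $k$ belong to $D$ rich
pairs. If $D\leq(n+1)/3$, then $e(k)\leq n-1+D\leq(4n-2)/3$. Otherwise,
let $\{i,k\}$ be rich. By \eqref{eq:obstruction}, the $D-1$ pairs that
join $i$ to the other rich neighbors of $k$ produce nothing. Hence
$e(i)\leq2(n-D)<(4n-2)/3$.

For the lower bound, let $b=\lfloor(n+1)/3\rfloor$. Put demand $2$ on
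the pairs $\{i,j\}$ with $i\leq b<j$, and demand $1$ on those with
$b<i<j$. The natural order satisfies Theorem~\ref{thm:pairs}(ii). The
total demand is $2b(n-b)+\binom{n-b}2$, which equals $f(n)$ in each of
the cases $n=3b-1$, $3b$, and $3b+1$.
\end{proof}

\section{Rich supports and sign restrictions}
\label{sec:signs}

In this section, no singleton is demanded. We enlarge a demand by adding
indices and supports, without covering any new pair of old indices. The
old admissibility conditions are then unchanged, and each new condition
involves a new index.

We first prescribe the orientation of a pair $\{z,i\}$ with demand $2$.
Put $v_0=v_7=i$ and $v_1=z$, and add five indices $v_2,\ldots,v_6$. Put
demand $2$ on the seven \emph{sides} $\{v_k,v_{k+1}\}$, and demand $1$
on the six \emph{chords} $\{v_{k-1},v_{k+1}\}$ with $1\leq k\leq6$. We
call this a \emph{heptagon} for $z\prec i$.

\begin{lemma}\label{lem:heptagon}
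Every matrix that meets the demands of the heptagon has $z\prec i$. The
admissible set of the enlarged demand is a disjoint union of six open
sets. On each of them the new entries can be eliminated, leaving the old
admissible partial matrices with $z\prec i$.
\end{lemma}

\begin{proof}
Consecutive diagonal entries along the cycle are distinct. By
\eqref{eq:obstruction}, none of $v_1,\ldots,v_6$ is a local maximum.
Hence the sequence $d_{v_0},\ldots,d_{v_7}$ first decreases and then
increases, and $z\prec i$. The position of its minimum defines the six
open sets.

Fix this position, and an old admissible partial matrix with $z\prec i$.
The new diagonal entries range over a nonempty convex set. Each new side
is described by the coordinates $(\beta,\theta)$ of
Lemma~\ref{lem:rich}. The only new triangles of covered pairs are
$\{v_{k-1},v_k,v_{k+1}\}$ for $1\leq k\leq6$. Thus, once the sides are
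fixed, the remaining conditions concern each chord separately. Let
$\{a,b\}$ be a chord, and let $c$ be the index between its ends.

Suppose that $c\prec a$ and $c\prec b$. The slacks of the two sides
impose positive lower bounds on $a_{ab}$ and $a_{ba}$. The chord then
has a Perron vector, and its slack in row $c$ is positive.

Otherwise, we may assume that $a\prec c\prec b$. Row $b$ imposes a
positive lower bound on $a_{ba}$. A vector $(1,t)^\top>0$ is an
eigenvector of the chord exactly when
$$
    a_{ab}=\frac{d_b-d_a}t+\frac{a_{ba}}{t^2}.
$$
In that case $a_{ab}>0$, so the eigenvalue is simple and the slacks of
$\{c,b\}$ in row $a$ are positive. Row $c$ requires
$t>T:=|a_{ca}|/a_{cb}$. The condition on $a_{ab}$ is therefore
$0<a_{ab}<(d_b-d_a)/T+a_{ba}/T^2$.

In both cases, the entries of the chord range over a nonempty convex
set. We eliminate the chords, then the sides, and finally the new
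diagonal entries.
\end{proof}

Oriented rich pairs can make other entries positive. Let $\{i,j\}$ be a
covered pair. Add an index $z$, with demand $2$ on $\{z,i\}$ and on
$\{z,j\}$. With the orientations $z\prec i$ and $z\prec j$, we call this
a \emph{fork} on $\{i,j\}$. With the orientations $j\prec z\prec i$, we
call it a \emph{chain} from $j$ to $i$. Chains are used only when
$\{i,j\}$ is not itself demanded.

\begin{lemma}\label{lem:fork}
A matrix that meets these demands with the stated orientations satisfies
\begin{equation}\label{eq:forced}
    a_{ij}>0,\ a_{ji}>0\quad\text{for a fork},\qquad
    a_{ij}>0,\ d_j<d_i\quad\text{for a chain}.
\end{equation}
From the admissible partial matrices with these orientations, the new
entries can be eliminated, leaving the old admissible partial matrices
that satisfy \eqref{eq:forced}.
\end{lemma}

\begin{proof}
In both cases $a_{iz}<0$. Since $\{j,z\}$ produces, its slack in row $i$
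gives $a_{ij}>0$. The rest of \eqref{eq:forced} follows by symmetry or
from the orientations.

Now assume \eqref{eq:forced}. For a fork, let $(\beta_i,\theta_i)$ and
$(\beta_j,\theta_j)$ be the coordinates of $\{z,i\}$ and $\{z,j\}$.
Row $z$ is positive on $\{i,j\}$ and imposes no condition on that pair.
The new conditions are
$$
    a_{ji}\beta_i>\theta_i\beta_j,\qquad a_{ij}\beta_j>\theta_j\beta_i .
$$
They define a convex set of pairs $(\beta_i,\beta_j)$, which is nonempty
exactly when $\theta_i\theta_j<a_{ij}a_{ji}$. This inequality defines a
monotone set of pairs $(\theta_i,\theta_j)$, which is nonempty exactly
when $(d_i-d_z)(d_j-d_z)<4a_{ij}a_{ji}$. The last condition defines a
nonempty interval of values $d_z<\min(d_i,d_j)$.

For a chain, choose any $d_z\in(d_j,d_i)$, any coordinates of $\{z,i\}$,
and any coordinate $\theta$ of $\{j,z\}$. Let $\beta$ be the other
coordinate of $\{j,z\}$. The new conditions are
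$$
    a_{ij}+a_{iz}\frac{x_z}{x_j}>0\ \text{ on }\{j,z\},\qquad
    a_{jz}+a_{ji}\frac{x_i}{x_z}>0\ \text{ on }\{z,i\},
$$
for both eigenvectors of each pair. The ratios $x_z/x_j$ are positive
multiples of $\beta$, and $a_{jz}$ is a positive multiple of $1/\beta$.
So $\beta$ ranges over a nonempty interval.
\end{proof}

Slacks give lower bounds on a row. The next lemma obtains the opposite
inequality from a triple that produces two values.

\begin{lemma}\label{lem:triple}
Let $W\in\R^{2\times2}$ have positive off-diagonal entries, Perron root
$\rho$, and Perron vector $v$. Let $\chi$ be the characteristic
polynomial of
$$
    T=\begin{pmatrix}W&b\\ \eta&d\end{pmatrix},\qquad b>0,\quad d<\rho,
$$
where $\eta=(\eta_1,\eta_2)$ is a row vector.
\begin{enumerate}
\item[(i)] At most two eigenvalues of $T$ have a positive eigenvector.
There are two if and only if $\eta v<0$ and
\begin{equation}\label{eq:dip}
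    \chi(\lambda)<0\quad\text{for some }\lambda>\rho .
\end{equation}
Both are then simple.
\item[(ii)] Suppose that $\eta v<0$ and $\eta_1>0$. Then \eqref{eq:dip}
holds for all large $b_1$, and it is preserved when $b_1$ increases or
$b_2$ decreases.
\end{enumerate}
\end{lemma}

\begin{proof}
A positive eigenvector $(x,1)$ satisfies $(\lambda\Id-W)x=b>0$.
Multiplication by the left Perron vector of $W$ gives $\lambda>\rho$.
Conversely, $(\lambda\Id-W)^{-1}$ is positive for $\lambda>\rho$, so
every eigenvalue $\lambda>\rho$ has a positive eigenvector.

The trace of $T$ is less than $3\rho$. If two eigenvalues exceed $\rho$,
the third is therefore real and less than $\rho$. Hence $\chi$ has two
distinct roots in $(\rho,\infty)$ exactly when $\chi(\rho)>0$ and
\eqref{eq:dip} holds, and these roots are simple. We have
$$
    \chi(\lambda)=(\lambda-d)\det(\lambda\Id-W)-g(\lambda)b,\qquad
    g(\lambda):=\eta\adj(\lambda\Id-W).
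$$
Both columns of $\adj(\rho\Id-W)$ are positive multiples of $v$. Thus
$\chi(\rho)>0$ is equivalent to $\eta v<0$. This proves (i).

Under the assumptions of (ii), we have $\eta_2<0$ and $g(\rho)<0$.
Moreover, $g(\lambda)=g(\rho)+(\lambda-\rho)\eta$. So $g_2$ is negative
on $(\rho,\infty)$, while $g_1$ is eventually positive. If
$\chi(\lambda)<0$ and $\lambda>\rho$, then $g(\lambda)b>0$, and hence
$g_1(\lambda)>0$. Both assertions follow.
\end{proof}

\section{Universality for supports of size three}
\label{sec:universality}

\subsection{Point configurations and linear tests}

Let $m\geq3$. A \emph{sign function} $\omega$ assigns a sign to each
triple $1\leq i<j<k\leq m$. Let $Y(\omega)$ be the set of sequences of
points $(\alpha_i,\beta_i)\in\R^2$ with
$$
    0=\alpha_1<\cdots<\alpha_m=1,\qquad\beta_1=\beta_m=0,
$$
in which point $j$ lies strictly above the line through points $i$ and
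$k$ when $\omega(i,j,k)=+$, and strictly below it otherwise. This is an
open subset of $\R^{2m-4}$. We use the following known results.

\begin{theorem}[Mn\"ev; Shor]\label{thm:mnev}
Every finite simplicial complex is homotopy equivalent to $Y(\omega)$
for some sign function $\omega$. Deciding whether $Y(\omega)$ is
nonempty is $\exists\R$-complete.
\end{theorem}

These results are usually stated for realization spaces of uniform
oriented matroids of rank three; see \cite{Mnev,Shor} and
\cite[Section~8.6]{OM}. To pass to the form above, label the elements
$0,\ldots,m$. After relabeling and reorientation, all triples $(0,i,j)$
with $0<i<j$ are positively oriented. Fix the vectors with labels $0$,
$1$, and $m$ as $(0,0,1)$, $(1,0,0)$, and $(1,1,0)$. The other vectors
of a realization are then positive multiples of $(1,\alpha_i,\beta_i)$.
So the realization space is the product of $Y(\omega)$ with a Euclidean
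space.

We next express $Y(\omega)$ through conditions on a rectangular array.
Introduce three \emph{base indices} $s_0,s_1,s_2$, and $2m$ \emph{row
indices} $i^+,i^-$ for $1\leq i\leq m$. On the base columns, we
prescribe the signs $(+,-,-)$ for row $i^+$ and $(-,+,+)$ for row $i^-$.
These rows are then positive multiples of
\begin{equation}\label{eq:rows}
    (1,-u_{i1},-u_{i2})\qquad\text{and}\qquad(-1,u'_{i1},u'_{i2}),
\end{equation}
where $u_i,u_i'\in(0,\infty)^2$. A \emph{test} $(S,L,\eps)$ consists of
a set $S$ of base indices, a set $L$ of row indices, and a sign $\eps$.
It is \emph{passed} if
\begin{equation}\label{eq:test}
    \eps A_{L,S}\,\xi>0\quad\text{for some }\xi>0 .
\end{equation}
We use the following tests, for all row indices $l$, all possible
$i,j,k$, and $r\in\{1,2\}$.
$$
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c|l}
\toprule
&S&L&\eps&\text{range}\\
\midrule
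\mathrm{T0}&\{s_0,s_1,s_2\}&\{l\}&-&\\
\mathrm{T1}&\{s_0,s_r\}&\{i^+,i^-\}&+&\\
\mathrm{T2}&\{s_0,s_r\}&\{i^-,j^+\}&-&
   j=i+1\text{ if }r=1,\ \ j=i-1\text{ if }r=2\\
\mathrm{T3}&\{s_0,s_1,s_2\}&\{i^-,j^+,k^-\}&-&\omega(i,j,k)=+\\
\mathrm{T3}&\{s_0,s_1,s_2\}&\{i^+,j^-,k^+\}&-&\omega(i,j,k)=-\\
\bottomrule
\end{array}
$$

\begin{lemma}\label{lem:tests}
Let $\mathcal T$ be the set of $2m\times3$ arrays that have the
prescribed signs and pass all the tests. For an array in $\mathcal T$,
there are unique $(\alpha,\beta)\in Y(\omega)$ and $\kappa\in\R^5$ with
$\kappa_1>0$ and $\kappa_3=1$ such that
\begin{equation}\label{eq:affine}
    u_i=(\kappa_1\alpha_i+\kappa_2,\
         \kappa_3\beta_i+\kappa_4\alpha_i+\kappa_5).
\end{equation}
The resulting map $\Phi:\mathcal T\to Y(\omega)$ is a surjective
homotopy equivalence.
\end{lemma}

\begin{proof}
The positive factors in \eqref{eq:rows} can be eliminated. The tests T0
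are always passed. The tests T1 say that $u_i<u_i'$. A test T2 says that
$u'_{ir}<u_{jr}$. A test T3 asks for a line with positive normal that
has $u_h$ strictly above it when $h^+\in L$, and $u_h'$ strictly below
it when $h^-\in L$.

The tests T2 and T3 are open conditions that are preserved when $u'$
decreases. We can therefore eliminate $u'$, and what remains is T2 and
T3 with $u'=u$. Then T2 says that the first coordinates of the $u_i$
increase and the second coordinates decrease. In particular, the line
through $u_i$ and $u_k$ has a positive normal. It follows that T3 holds
exactly when $u_j$ lies on the side of this line given by $\omega$.

The normalization of $Y(\omega)$ now determines $(\alpha,\beta)$ and
$\kappa$. For fixed $(\alpha,\beta)\in Y(\omega)$, the remaining
conditions are that $\kappa_1>0$, that the $u_i$ are positive, and that
their second coordinates decrease. They define a nonempty convex set of
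parameters $\kappa$, which can be eliminated.
\end{proof}

\subsection{The demand associated with a sign function}

For each test $(S,L,\eps)$ and each $s\in S$, add a new index
$\tilde s$, called a \emph{mirror} of $s$. Different tests have
different mirrors. For $l\in L$, the prescribed sign of $a_{l\tilde s}$
is opposite to that of $a_{ls}$. The \emph{blocks} of the test are
$$
    \{s,\tilde s\}\ \ (s\in S),\ \text{ with sign }\eps,
    \qquad\text{and}\qquad
    \widetilde S:=\{\tilde s:s\in S\},\ \text{ with sign }-\eps .
$$
For such a block $Q$, we write $\eps_Q$ for its sign and put $L_Q:=L$.
Two blocks have at most one common index. Every negative block is a
pair, on which each row of $L_Q$ has one positive and one negative
prescribed sign. Base indices and mirrors are called \emph{column
indices}.

We define a demand $q$ in three steps.
\begin{enumerate}
\item Put $q_Q=1$ for each positive block $Q$. Put $q_{Q\cup\{l\}}=2$
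for each negative block $Q$ and each $l\in L_Q$.
\item Attach a fork to each pair contained in a block. For each covered
pair formed by a row index $l$ and a column index $c$, attach a chain
from $l$ to $c$. If the prescribed sign of $a_{lc}$ is positive, also
attach a fork to $\{l,c\}$.
\item For each pair with demand $2$ introduced in Step~2, attach a
heptagon that gives it the required orientation.
\end{enumerate}
The indices added in Steps~2 and~3 are \emph{auxiliary}. The demand has
width three and order $O(m^3)$, and it can be computed in polynomial
time.

We record the visible rows after Step~1. Because of T0, each base index
forms a covered pair with each row index. A mirror forms covered pairs
exactly with its base index, the other mirrors of its test, and the rows
of its test. No pair of base indices and no pair of row indices is
covered. Since each block contains a mirror,
\begin{equation}\label{eq:visible}
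\begin{gathered}
    \text{the rows visible from a block $Q$ are those of $L_Q$,}\\
    \text{and no row is visible from $Q\cup\{l\}$ for $l\in L_Q$.}
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Let $q$ be the demand associated with a sign function $\omega$.
\begin{enumerate}
\item[(i)] If $A$ meets $q$, then its submatrix on the row indices and
the base columns belongs to $\mathcal T$. It thus defines a point
$\Phi(A)\in Y(\omega)$.
\item[(ii)] The set $\mathcal U(q)$ is a disjoint union of $6^H$ open
sets, where $H$ is the number of heptagons. On each of them, $\Phi$ is a
homotopy equivalence onto $Y(\omega)$.
\item[(iii)] There is a weight $w$, positive exactly on the demanded
supports, such that $\mathcal R(w)=\mathcal U(q)$ whenever
$Y(\omega)\neq\varnothing$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (ii). Eliminate the free entries, the heptagons, and then
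the forks and chains, by Lemmas~\ref{lem:free}, \ref{lem:heptagon},
and~\ref{lem:fork}. Each heptagon splits the set into six open parts
with the same image. On this image, each block $Q$ has a Perron root
$\rho_Q$ and a Perron vector $v^Q$. By \eqref{eq:visible} and
Lemma~\ref{lem:triple}(i), the image is described by three conditions.
\begin{enumerate}
\item[(a)] The off-diagonal entries of the blocks are positive. For each
covered pair formed by a row index $l$ and a column index $c$, we have
$a_{cl}>0$ and $d_l<d_c$, and $a_{lc}$ has its prescribed sign.
\item[(b)] For every block $Q$, we have $\eps_QA_{L_Q,Q}\,v^Q>0$.
\item[(c)] For every negative block $Q$ and every $l\in L_Q$, the matrix
$A_{Q\cup\{l\}}$ satisfies \eqref{eq:dip}.
\end{enumerate}
Only the negative signs in (a) need a comment. Each covered pair
$\{l,c\}$ lies in a triple $Q\cup\{l\}$ with $Q$ negative. One entry of
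row $l$ on $Q$ is positive because of a fork, and the other is then
negative by (b).

Next we eliminate the entries $a_{cl}$. By Lemma~\ref{lem:triple}(ii),
condition (c) is preserved if $a_{cl}$ increases when $a_{lc}>0$, or
decreases when $a_{lc}<0$. It holds when the entries of the first kind
are large enough. The fibres are monotone and nonempty, so condition (c)
disappears.

We now eliminate the mirrors, one test $(S,L,\eps)$ at a time. For a
fixed diagonal, the positive off-diagonal entries of a block can be
replaced by the following independent coordinates: its Perron vector,
the positive number $\rho_Q-\max_{c\in Q}d_c$, and, if $|Q|=3$, the
ratio of the two off-diagonal entries in each row. Indeed, the equation
$A_Qv^Q=\rho_Qv^Q$ then determines all these entries.

Let the Perron vector of $\{s,\tilde s\}$ be proportional to $(1,t_s)$.
Replace the Perron vector $v$ of $\widetilde S$ by the vector $\xi$ with
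sum $1$ that is proportional to $(v_{\tilde s}/t_s)_{s\in S}$. Replace
$a_{l\tilde s}$ by $g_{ls}:=-t_sa_{l\tilde s}$. The conditions of (a)
and (b) on these variables become
\begin{equation}\label{eq:mirror}
    g_{ls}a_{ls}>0,\qquad \eps(a_{ls}-g_{ls})>0,\qquad
    \eps\sum_{s\in S}g_{ls}\xi_s>0
    \qquad(l\in L,\ s\in S).
\end{equation}
For fixed $\xi$, they define a convex set of arrays $g$. This set is
nonempty exactly when $\eps A_{L,S}\xi>0$; for the converse, take $g$
close to $A_{L,S}$. The vectors $\xi$ with this property form a convex
set, which is nonempty exactly when the test is passed. The other
coordinates of the blocks range over products of intervals, and the
diagonal entries range over a nonempty convex cone. After all these
eliminations, we are left with $\mathcal T$. Lemma~\ref{lem:tests}
proves (ii).

For (i), let $A$ meet $q$, regularly or not. The first assertions of
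Lemmas~\ref{lem:heptagon} and~\ref{lem:fork}, together with
Lemma~\ref{lem:triple}(i), give (a) and give (b) for the negative
blocks. For the positive blocks, (b) holds with a weak inequality. Hence
the last two inequalities in \eqref{eq:mirror} hold weakly, and one of
the two families holds strictly. This still implies \eqref{eq:test}.

For (iii), divide the demanded supports into three groups: the pairs
with demand $2$, the chords, and the supports of Step~1. If a matrix
meets the demands of all earlier groups, then $p_J(A)\leq q_J$ on the
next group. For the chords, this holds because rich pairs form no
triangle. For the third group, it follows from \eqref{eq:forced}, the
Perron--Frobenius theorem, and Lemma~\ref{lem:triple}(i).

Give the three groups the weights $K^2$, $K$, and $1$, where $K$ exceeds
three times the number of demanded supports. If a matrix fails to meet
$q$, the loss in the first group where it fails exceeds every possible
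gain in the later groups. Therefore $\sum_Jw_Jp_J(A)\leq\sum_Jw_Jq_J$,
with equality exactly when $p_J(A)=q_J$ for all demanded $J$. If
$Y(\omega)\neq\varnothing$, equality is attained by (ii), and
$\mathcal R(w)=\mathcal U(q)$.
\end{proof}

Together with Theorem~\ref{thm:mnev}, this gives the possible homotopy
types of weighted full-capacity sets.

\begin{corollary}\label{cor:homotopy}
For every finite connected simplicial complex $X$, there is a weight $w$
on supports of size at most three such that $\mathcal R(w)$ is nonempty
and each of its connected components is homotopy equivalent to $X$.
\end{corollary}

The two algorithmic conclusions of Theorem~\ref{thm:pairs} have the
following counterparts in width three.

\begin{corollary}\label{cor:complexity}
For demands $q$ of width three, it is $\exists\R$-complete to decide
whether some matrix meets $q$, and also to decide whether
$\mathcal U(q)\neq\varnothing$. Moreover, there is $c>0$ such that, for
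infinitely many $n$, some demand of order $n$ and width three is met by
integer matrices, but only by integer matrices with an entry of absolute
value at least
$$
    2^{2^{cn^{1/3}}}.
$$
\end{corollary}

\begin{proof}
Both problems are expressed by existential formulas of polynomial size
in the entries and the eigenpairs. Hardness follows from
Theorems~\ref{thm:mnev} and~\ref{thm:main}.

Goodman, Pollack, and Sturmfels~\cite{GPS} showed that, for some $c'>0$
and infinitely many $m$, there are $m$ points in general position whose
order type has no integer realization with all coordinates smaller than
$2^{2^{c'm}}$ in absolute value. Order these points along a generic
direction, and let $\omega$ be their sign function. The open cone
$\mathcal U(q)$ is nonempty, so it contains integer matrices. Let an
integer matrix with entries bounded by $Z$ meet $q$. Its points $u_i$
have the given order type. After clearing denominators, their
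coordinates are integers bounded by $Z^m$. Hence $Z^m\geq2^{2^{c'm}}$,
and $n=O(m^3)$ gives the result.
\end{proof}

\section{Complete profiles near the regular capacity}
\label{sec:complete}

A matrix in $\mathcal U(q)$ may produce values on exponentially many
supports that are not demanded. Their counts divide $\mathcal U(q)$ into
profile classes. We now show that one of these classes retains the
topology of $Y(\omega)$. The method is to place all the configurations
near a single matrix whose irregular productions are known.

Recall that $X$ is a \emph{homotopy retract} of $Z$ if there are maps
$X\to Z\to X$ whose composition is homotopic to the identity. The
homology of $X$ is then a direct summand of the homology of $Z$.

\subsection{A matrix with prescribed irregular productions}

We keep the notation of Section~\ref{sec:universality}. Put
$\hat v^Q=(1/2,1/2)^\top$ if the block $Q$ is a pair. If it is a triple,
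put $\hat v^Q=(1/2,1/4,1/4)^\top$, with $1/2$ at the mirror of $s_0$.
Let $\mathcal B$ be the affine space of matrices such that
$A_Q\hat v^Q=\hat v^Q$ for every block, and $a_{lc}=\pm1$, with the
prescribed sign, for every covered pair formed by a row index $l$ and a
column index $c$. On $\mathcal B$ we have $A_{L_Q,Q}\hat v^Q=0$.

Fix a block $Q$ whose off-diagonal entries are positive, and write
$L=L_Q$. For small $y\in\R^L$, the equations
$$
    A_Qx+A_{Q,L}\,y=\lambda x,\qquad\one^\top x=1
$$
have a unique solution $(\lambda,x)$ near the Perron pair of $A_Q$. It
depends smoothly on $(y,A)$. Define
\begin{equation}\label{eq:sigma}
    \sigma(y,A):=A_{L,Q}\,x+(A_L-\lambda\Id)y,\qquad
    M^Q(A):=\partial_y\sigma(0,A).
\end{equation}
The difference $M^Q(A)-A_L$ depends only on $A_Q$, $A_{Q,L}$, and
$A_{L,Q}$.

\begin{lemma}\label{lem:base}
There is a matrix $A^0\in\mathcal B$ with the following properties.
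\begin{enumerate}
\item[(i)] If $c$ is a column index, every off-diagonal entry of column
$c$ is positive, apart from the prescribed entries $-1$. For each block
$Q$, the slacks of $\hat v^Q$ outside $Q\cup L_Q$ are positive.
\item[(ii)] Every demanded support that contains an auxiliary index
meets its demand by regular productions.
\item[(iii)] If $Q$ is negative and $l\in L_Q$, then $Q\cup\{l\}$
regularly produces a value greater than $1$. Moreover, $M^Q_{ll}>0$, and
$M^Q_{l'l}>M^Q_{ll}$ for all $l'\in L_Q\setminus\{l\}$.
\item[(iv)] Every Pareto eigenpair is regular, apart from the pairs
$(1,\hat v^Q)$.
\item[(v)] For each block $Q$ and each nonempty $I\subseteq L_Q$, the
matrix $M^Q_I$ is invertible, and the vectors
$$
    y^I:=-(M^Q_I)^{-1}\one,\qquad
    \sigma^I:=\one+M^Q_{L_Q\setminus I,\,I}\,y^I
$$
have no zero component.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditions (i)--(iii) define an open subset $\mathcal O$ of
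$\mathcal B$. We first show that it is nonempty. Put $d_c=0$ for column
indices and $d_l=-1$ for row indices. Choose positive off-diagonal
entries in the blocks so that $A_Q\hat v^Q=\hat v^Q$. On covered pairs,
put $a_{cl}=10$ if $a_{lc}=1$, and $a_{cl}=1$ if $a_{lc}=-1$. For a
negative block, up to the order of its indices,
$$
    A_{Q\cup\{l\}}=
    \begin{pmatrix}0&1&10\\1&0&1\\1&-1&-1\end{pmatrix}.
$$
Its eigenvalues are $2$, $1$, and $-4$, and the first has the
eigenvector $(7,4,1)^\top$. If $y$ is supported on $l$, then
$(\lambda+1)(x_1-x_2)=9y_l$. Hence $M^Q_{ll}=9/2-2>0$.

Choose the entries of the forks, chains, and heptagons as in
Lemmas~\ref{lem:heptagon} and~\ref{lem:fork}. A column index is the
upper end of every oriented pair to which it belongs, and both entries
of a chord are positive. So these choices agree with the signs in (i).
Finally, take all free entries large. Then (i)--(iii) hold, by
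\eqref{eq:visible} and because the off-diagonal entries of $A_{L_Q}$ are
free.

It remains to show that (iv) and (v) hold almost everywhere on
$\mathcal O$. Condition (v) is the nonvanishing of finitely many
polynomials in $M^Q$, and it holds for $M^Q=\Id$. Since $A_{L_Q}$ is
unconstrained in $\mathcal B$, it holds almost everywhere. For (iv), fix
a support $J$.

Suppose that some $k\in J$ is not a column index. Then column $k$ is
unconstrained in $\mathcal B$. Fix the other columns. For $x\in\R^J$
with $x_k=1$, the eigenvalue equation is
$$
    A_{J,\{k\}}=\Psi(\lambda,x):=\lambda x-A_{J,J\setminus\{k\}}\,x_{J\setminus\{k\}} .
$$
At a solution, the derivative of $\Psi$ sends $(\dot\lambda,\dot x)$,
with $\dot x_k=0$, to $\dot\lambda x+(\lambda\Id-A_J)\dot x$. It is
invertible exactly when $\lambda$ is simple. By Sard's theorem, for
almost every $A_{J,\{k\}}$, all eigenvalues of $A_J$ with positive
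eigenvectors are simple. For almost every choice of the rest of column
$k$, none of their slacks vanishes.

Suppose now that $J$ consists of column indices. By (i), the matrix
$A_J$ has a unique normalized positive eigenvector, its eigenvalue is
simple, and a slack can vanish only at a row index $l$ and only if
$|J|\geq2$. If row $l$ has a free entry on $J$, this slack is almost
everywhere nonzero. We may thus assume that its entries on $J$ are the
prescribed $\pm1$, and that $J$ is not a block.

Then $J$ contains an uncovered pair, or it is a pair inside a block of
size three. In either case, some off-diagonal entry $a_{ij}$ of $A_J$
can be varied within $\mathcal B$ while the rest of $A_J$ stays fixed.
The Perron vector of $A_J$ is analytic in $a_{ij}\in(0,\infty)$. As
$a_{ij}\to\infty$, the Perron root tends to infinity and all rows other
than $i$ stay bounded. Hence the Perron vector tends to the $i$th
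coordinate vector, and the slack tends to $a_{li}\neq0$. The slack is
therefore nonzero almost everywhere.
\end{proof}

Call a matrix $A$ near $A^0$ \emph{balanced} if, for every block $Q$,
its Perron vector $v^Q$ satisfies
$$
    A_{L_Q,Q}\,v^Q=\mu_Q\one\qquad\text{with }\eps_Q\mu_Q>0 .
$$
All balanced perturbations resolve the irregular productions in the same
way.

\begin{lemma}\label{lem:balanced}
There is a profile $p\geq q$ such that every balanced matrix
sufficiently close to $A^0$ belongs to $\mathcal C(p)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:stability} and~\ref{lem:base}(iv), it suffices to
study the Pareto eigenpairs near $(1,\hat v^Q)$. By
Lemma~\ref{lem:base}(i), their supports lie between $Q$ and $Q\cup L_Q$,
and their slacks outside $Q\cup L_Q$ are positive. Up to normalization,
they correspond to the small solutions of
$$
    y\geq0,\qquad\sigma(y,A)\geq0,\qquad\langle y,\sigma(y,A)\rangle=0 .
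$$
For balanced $A$, we have $\sigma(y,A)=\mu_Q\one+\widetilde My$, where
$\widetilde M\to M^Q(A^0)$ as $(y,A)\to(0,A^0)$.

Let $I\subseteq L_Q$, and put $\sigma^\varnothing=\one$. By
Lemma~\ref{lem:base}(v) and the implicit function theorem, the equations
$\sigma_I=0$ and $y_{L_Q\setminus I}=0$ have exactly one small solution.
It satisfies
$$
    y_I=\mu_Q\bigl(y^I+o(1)\bigr),\qquad
    \sigma_{L_Q\setminus I}=\mu_Q\bigl(\sigma^I+o(1)\bigr).
$$
All these components are nonzero, and their signs do not depend on $A$.
The eigenvalue of $A_{Q\cup I}$ is simple, because the Jacobian of its
normalized eigenvalue equations is invertible. Thus all balanced
matrices near $A^0$ have only regular productions, and they have the
same profile $p$.

If $Q$ is positive, then $I=\varnothing$ gives a production on $Q$. If
$Q$ is negative and $I=\{l\}$, then $y^I<0$ and $\sigma^I<0$ by
Lemma~\ref{lem:base}(iii). Since $\mu_Q<0$, the support $Q\cup\{l\}$
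produces a value near $1$. It also keeps the value given by
Lemma~\ref{lem:base}(iii). Together with Lemma~\ref{lem:base}(ii), this
gives $p\geq q$.
\end{proof}

\subsection{Universality of profile classes}

It remains to represent each configuration by a balanced matrix.

\begin{theorem}\label{thm:classes}
Every finite simplicial complex $X$ is a homotopy retract of a profile
class $\mathcal C(p)$.
\end{theorem}

\begin{proof}
Choose a homotopy equivalence $f:X\to Y(\omega)$, with homotopy inverse
$g$. Let $q$, $A^0$, and $p$ be as above. For $(\alpha,\beta)$ in the
compact set $f(X)$ and for small $h>0$, put
$$
    u_i=(1+h\alpha_i,\ 1-h\alpha_i+h^2\beta_i),\qquad
    u_i'=u_i+(h^3,h^3).
$$
Replace the entries of $A^0$ in the rows $i^\pm$ and the base columns by
\eqref{eq:rows}.

For each test $(S,L,\eps)$, we choose a vector $\xi>0$ such that
\begin{equation}\label{eq:margin}
    A_{L,S}\,\xi=2\eps\nu\one\quad\text{with }\nu>0 .
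\end{equation}
For T0, take $\xi=(u_{i1}+u_{i2}-h,1,1)$ if $l=i^+$, and
$\xi=(u'_{i1}+u'_{i2}+h,1,1)$ if $l=i^-$. For T1 and T2, take
$\xi=(\xi_0,1)$, where $\xi_0$ is the midpoint of the two numbers being
compared. For T3, take $\xi=(\xi_0,\xi_1,1)$ with $(\xi_1,1)$ orthogonal
to $u_k-u_i=u_k'-u_i'$. This linear form has one value on the two outer
points of the test and another on the middle point. Their difference has
order $h^2$ and the required sign. Let $\xi_0$ be their midpoint.

Normalize each $\xi$ to have sum $1$. Then $\xi$ and $\nu$ are
continuous in $(\alpha,\beta)$. As $h\to0$, we have
$\xi\to\hat v^{\widetilde S}$ and $\nu\to0$, uniformly on $f(X)$. Now
put
$$
    a_{l\tilde s}:=-a_{ls}+\eps\nu\qquad(l\in L,\ s\in S).
$$
Replace the block $\widetilde S$ by $DA^0_{\widetilde S}D^{-1}$, where
$D$ is the diagonal matrix with $D\hat v^{\widetilde S}=\xi$. Leave all
other entries unchanged. The slacks of $\{s,\tilde s\}$ in the rows of
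$L$ all equal $\eps\nu/2$. By \eqref{eq:margin}, those of $\widetilde S$
all equal $-\eps\nu$. The resulting matrix is therefore balanced, and it
tends to $A^0$ uniformly as $h\to0$.

For a fixed small $h$, Lemma~\ref{lem:balanced} gives a continuous map
$\iota:X\to\mathcal C(p)$. Since $p\geq q$, the map $\Phi$ is defined on
$\mathcal C(p)$. By \eqref{eq:affine}, the composition $\Phi\circ\iota$
is $f$ followed by $(\alpha,\beta)\mapsto(\alpha,h^2\beta)$. This
scaling is homotopic to the identity of $Y(\omega)$. Hence
$g\circ\Phi\circ\iota$ is homotopic to the identity of $X$.
\end{proof}

We finally combine this class with a matrix that attains the regular
capacity. The value of that capacity is not needed.

\begin{theorem}\label{thm:near}
For every finite simplicial complex $X$, there is an integer $k$ with
the following property. For every $n>k$, there is a profile $\hat p$ of
order $n$ such that $X$ is a homotopy retract of $\mathcal C(\hat p)$
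and
$$
    |\hat p|\geq2^kc_{n-k}^{\reg}.
$$
For each $\delta\in(0,1)$ and each $N>k$, we have
$|\hat p|\geq(1-\delta)c_n^{\reg}$ for all but at most
$k\delta^{-1}\log N$ of the orders $k<n\leq N$.
\end{theorem}

\begin{proof}
Take $p$ and $\iota$ from the preceding proof, and let $k$ be the order
of $p$. By \eqref{eq:creg}, there is a matrix $B$ of order $n-k$ with
$c_{n-k}^{\reg}$ productions, all regular. Let $E$ be the
$(n-k)\times k$ matrix of ones. For $A$ in the compact set $\iota(X)$,
consider
$$
    \widehat A=
    \begin{pmatrix}B&\tau E\\E^\top&A-\gamma\Id\end{pmatrix},
$$
where $\gamma$ is large and then $\tau>0$ is small. Write its Pareto
eigenpairs as $(\lambda,x,y)$.

First take $\tau=0$. If $x\neq0$, then $(\lambda,x)$ is, up to scaling,
one of the finitely many Pareto eigenpairs of $B$. For any subset $J$ of
the last $k$ indices, possibly empty, the equations on $J$ give
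$$
    y_J=(\one^\top x)\bigl((\lambda+\gamma)\Id-A_J\bigr)^{-1}\one
       =\frac{\one^\top x}\gamma\bigl(\one+O(\gamma^{-1})\bigr).
$$
The slacks in the other last rows are $(\one^\top x)(1+O(\gamma^{-1}))$.
For large $\gamma$, each Pareto eigenpair of $B$ thus has exactly one
extension for each $J$, and this extension is regular. If $x=0$, then
$\lambda=-\gamma+O(1)$, and the quadratic form of $B-\lambda\Id$ is
positive definite.

Now let $\tau>0$ be small. By Lemma~\ref{lem:stability}, the eigenpairs
of the first kind persist. Every other eigenpair is close to one of the
second kind. For such an eigenpair, complementarity gives
$$
    x^\top(B-\lambda\Id)x+\tau x^\top Ey=0,
$$
so $x=0$. These eigenpairs are therefore exactly those of $A-\gamma\Id$,
and they are regular because $\tau Ey>0$. By compactness, one choice of
$\gamma$ and $\tau$ works for all $A\in\iota(X)$.

All the matrices $\widehat A$ then lie in one class $\mathcal C(\hat p)$.
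For a nonempty subset $I$ of the first $n-k$ indices, we have
$\hat p_{I\cup J}=p_I(B)$. For nonempty $J$, we have $\hat p_J=p_J$. In
particular, $|\hat p|\geq2^kc_{n-k}^{\reg}$. The last principal block of
order $k$ of any matrix in $\mathcal C(\hat p)$ belongs to
$\mathcal U(q)$, since deleting indices only removes slack conditions.
We apply $g\circ\Phi$ to this block. As $\Phi$ does not depend on the
diagonal, this shows that $X$ is a homotopy retract of
$\mathcal C(\hat p)$.

Put $a_n:=2^{-n}c_n^{\reg}$. The same construction with a matrix $A$ of
order one, together with \eqref{eq:creg}, shows that $a_n$ is
nondecreasing. Also $a_1=1/2$, and $a_n\leq n/2$ because $p_J\leq|J|$.
Hence
$$
    \sum_{n=k+1}^N\log\frac{a_n}{a_{n-k}}\leq k\log N .
$$
All terms are nonnegative. If $|\hat p|<(1-\delta)c_n^{\reg}$, then
$a_{n-k}<(1-\delta)a_n$, and the term with index $n$ exceeds $\delta$.
This gives the bound on the number of exceptional orders.
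\end{proof}

\section{Conclusion}

For singletons and pairs, one sign obstruction decides which lower
bounds on a support profile can be met. It gives small integer
realizations and the exact maximum $\lfloor n(2n-1)/3\rfloor$ of the
pair count. With triples, feasibility becomes $\exists\R$-complete,
integer realizations may need doubly exponential entries, and the
components of weighted regular full-capacity sets have every finite
connected homotopy type. Classes with a fixed complete profile contain
every finite complex as a homotopy retract. For almost all orders, this
happens within any prescribed proportion of the regular capacity.

Two questions remain beyond these results. The first is whether the
classes with $|p|=c_n^{\reg}$ are themselves universal. The second is
whether every finite connected complex is homotopy equivalent to a
component of a complete profile class, rather than only a homotopy
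retract of one.

\begin{thebibliography}{99}

\bibitem{Adly3}
S.~Adly, Support profiles of full-capacity Pareto spectra of order
three, arXiv:2607.23320, 2026.

\bibitem{Adly4}
S.~Adly, The maximum number of Pareto eigenvalues of a real matrix of
order four is 23, arXiv:2607.29580, 2026.

\bibitem{BS2020}
J.-B.~Baillon and A.~Seeger, New results on Pareto spectra,
\emph{Linear Algebra Appl.} 588 (2020).

\bibitem{BS2021}
J.-B.~Baillon and A.~Seeger, On the maximal number of Pareto eigenvalues
in a matrix of given order, \emph{Linear Multilinear Algebra} 69 (2021).

\bibitem{OM}
A.~Bj\"orner, M.~Las Vergnas, B.~Sturmfels, N.~White, and G.~M.~Ziegler,
\emph{Oriented Matroids}, 2nd ed., Cambridge University Press, 1999.

\bibitem{BSZ}
T.~Boege, J.~Selover, and M.~Zubkov, Sign patterns of principal minors
of real symmetric matrices, arXiv:2407.17826, 2024.

\bibitem{Datta}
R.~S.~Datta, Universality of Nash equilibria, \emph{Math. Oper. Res.} 28
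(2003), 424--432.

\bibitem{GPS}
J.~E.~Goodman, R.~Pollack, and B.~Sturmfels, Coordinate representation
of order types requires exponential storage, in \emph{Proc. 21st ACM
Symposium on Theory of Computing}, 1989, 405--410.

\bibitem{Kielstra}
Kielstra, doctoral thesis, 2023, Definition~3.6.6; cited here through
\cite{Adly3,Adly4}.

\bibitem{Mnev}
N.~E.~Mn\"ev, The universality theorems on the classification problem of
configuration varieties and convex polytopes varieties, in
\emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math.
1346, Springer, 1988, 527--543.

\bibitem{PdCS}
A.~Pinto da Costa and A.~Seeger, Cone-constrained eigenvalue problems:
theory and algorithms, \emph{Comput. Optim. Appl.} 45 (2010), 25--57.

\bibitem{Seeger1999}
A.~Seeger, Eigenvalue analysis of equilibrium processes defined by
linear complementarity conditions, \emph{Linear Algebra Appl.} 292
(1999), 1--14.

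\bibitem{Shor}
P.~W.~Shor, Stretchability of pseudolines is NP-hard, in \emph{Applied
Geometry and Discrete Mathematics}, DIMACS Ser. Discrete Math. Theoret.
Comput. Sci. 4, Amer. Math. Soc., 1991, 531--554.

\bibitem{Weiss}
M.~Weiss, What does the classifying space of a category classify?,
\emph{Homology Homotopy Appl.} 7 (2005), 185--195.

\end{thebibliography}

\end{document}
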